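\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf A Short Stability Proof for Distributed Density Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a simpler proof of the stability theorem of Zheng and Lin for distributed density filters. The theorem assumes strongly connected, weight-balanced networks (here with uniformly bounded and nondegenerate weights) and uniform two-sided bounds on the measurement covariances and Riccati solutions. It concludes that the estimation, Riccati and gain errors are locally input-to-state stable (ISS). We obtain all three conclusions from one scalar identity, which pairs a filter with a solution of the unforced model. The bounds are exponential and need no smallness condition, and the consensus estimate is proved as well. We also observe that the assumed lower bound on the Riccati solutions cannot last forever if the model conserves mass. For positive, mass-conserving models whose density stays bounded above and away from zero, the same identity gives ISS at an algebraic rate, with bounds on the Riccati solutions assumed only initially.
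\end{abstract}

\section{Introduction}
Feedback control of a large swarm often requires its density, which no single agent can observe. Zheng and Lin \cite{ZL} proposed a distributed estimator for this purpose. The agents track a kernel density estimate by dynamic average consensus, and each of them feeds the result to a Kalman filter for the mean-field equation. Their main theorem \cite[Theorem 3]{ZL} says that, under connectivity and uniform covariance bounds, the local filters are stable and stay near the centralized filter in the sense of local input-to-state stability.

The known proof has several stages. Lyapunov functionals give exponential stability of the two closed-loop operators. The difference of the Riccati equations is then rearranged into a linear operator equation, with one closed-loop operator acting on each side, and is estimated by variation of constants. Finally, a cascade theorem attaches a consensus estimate quoted from \cite{Kia}. This scheme originates in \cite{ZHL1}. The later paper \cite{ZHL2} retains it for its centralized filter, with generalized inverses, and \cite{ZHL3} quotes its conclusions. We know of no shorter proof.

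A second line of work concerns finite-dimensional Kalman filters without process noise. Their information form and least-squares interpretation are classical \cite{KSH}. Ni and Zhang \cite{NZ} proved stability under uniform observability, with exponential or polynomial rates in particular cases. Reddy, Apte and Vadlamani \cite{RAV} record the explicit Riccati solution that we use and prove square integrability of the closed-loop flow. Their stability analysis also passes through a closed-loop Lyapunov function and an equation for the Riccati difference.

In summary, the known argument treats each filter through its own closed loop. We use instead what the filters share: a solution of the unforced model, supplied as data, passes through every one of them unchanged. The contribution is as follows: (i) one identity replaces the closed-loop analysis and the operator difference equation, and yields the theorem of \cite{ZL} without a smallness condition; (ii) the consensus estimate is proved directly for switching networks with uniform weight bounds, so no stability theorem is quoted; (iii) the hypothesis of \cite{ZL} is shown to fail in finite time under mass conservation, and an algebraic-rate version is proved for positive, mass-conserving models with density bounded above and away from zero.

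Sections \ref{sec:pre} and \ref{sec:problem} fix the notation and the problem. Section \ref{sec:identity} proves the identity, and Section \ref{sec:main} deduces the main theorem. Section \ref{sec:mass}, which the main proof does not need, treats mass conservation. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Infinite-dimensional Kalman filters}
Let $H=L^2(\Omega)$ with $\Omega\subseteq\mathbb{R}^n$. We write $\|\cdot\|$ for its norm and the operator norm, $|\cdot|$ for the Euclidean norm, and $\|f\|_\infty=\operatorname{ess\,sup}_\Omega|f|$. No constant below depends on the initial time, so we set it to $0$.

Let $\dot\psi=\cA(t)\psi$ be well posed on $H$, with strongly continuous evolution family $U(t,s)$, and put $U_t=U(t,0)$. Its solutions $\psi(t)=U_t\psi(0)$ are called \emph{free trajectories}. For a self-adjoint weight $\cW(t)\ge0$ and data $d(t)\in H$, the Kalman filter is
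\begin{align}
\dot\cP&=\cA\cP+\cP\cA^*-\cP\cW\cP,\label{eq:ric}\\
\dot m&=\cA m+\cP\cW(d-m).\label{eq:fil}
\end{align}
We only require these equations to hold in the mild sense:
\begin{align}
\cP(t)&=U_t\cP(0)U_t^*-\int_0^tU(t,s)\cP\cW\cP\,U(t,s)^*ds,\label{eq:mric}\\
m(t)&=U_tm(0)+\int_0^tU(t,s)\cP\cW(d-m)\,ds.\label{eq:mfil}
\end{align}
All functions of time are locally bounded and strongly measurable. Operator integrals and derivatives are taken in the strong sense, and derivatives exist almost everywhere. By Gronwall's inequality, \eqref{eq:mric} has at most one solution for each $\cP(0)$.

\subsection{Input-to-state stability}
A function $\gamma:\mathbb{R}_+\to\mathbb{R}_+$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at $0$. A continuous $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and, for $r>0$, decreases strictly to $0$ in $t$.

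\begin{definition}[ISS \cite{DM}]
An error $E(t)\ge0$ is ISS with respect to an input of size $u(t)$ if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
\[
E(t)\le\beta(E_0,t)+\gamma\Big(\sup_{s\le t}u(s)\Big),
\]
where $E_0$ is the norm of the initial state of the whole error system. It is locally ISS (LISS) if this holds for small $E_0$ and small inputs.
\end{definition}

\section{Problem formulation}\label{sec:problem}
We recall the setting of \cite{ZL}. The agents obey
\[
dX^i_t=\boldsymbol v(X^i_t,t)\,dt+\boldsymbol\sigma(X^i_t,t)\,dB^i_t,\quad i=1,\dots,N.
\]
Their density $p$ is a free trajectory of the Fokker--Planck operator
\[
\cA p=-\sum_l\partial_l(v_lp)+\tfrac12\sum_{l,j}\partial_l\partial_j\big((\boldsymbol\sigma\boldsymbol\sigma^\top)_{lj}\,p\big),
\]
with zero flux through $\partial\Omega$. The form of $\cA$ plays no role before Section \ref{sec:mass}. Agent $i$ knows $z_i(x,t)=h^{-n}K((x-X_t^i)/h)$, where $K$ is a bounded integrable kernel and $h>0$. The global observation is $y=\frac1N\sum_iz_i$, and its noise is $w=y-p$.

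Agent $i$ tracks $y$ by running the proportional-integral (PI) estimator of \cite{FYL} at each $x\in\Omega$:
\begin{equation}\label{eq:PI}
\begin{aligned}
\dot y_i&=\alpha(z_i-y_i)-\sum_ja_{ij}(y_i-y_j)+\sum_jb_{ji}(\phi_i-\phi_j),\\
\dot\phi_i&=-\sum_jb_{ij}(y_i-y_j).
\end{aligned}
\end{equation}
Here $\alpha>0$, and the weights $[a_{ij}(t)]$ and $[b_{ij}(t)]$ have Laplacians $L_P(t)$ and $L_I(t)$.

Fix $\bar k>0$, and let $\cW$ and $\cW_i$ be multiplication by $1/(\bar ky)$ and $1/(\bar ky_i)$. The centralized filter is \eqref{eq:ric}--\eqref{eq:fil} with weight $\cW$ and data $y$. Its Riccati solution is $\cP$ and its gain is $\cL=\cP\cW$. The $i$-th local filter has weight $\cW_i$, data $y_i$, Riccati solution $\cP_i$, gain $\cL_i=\cP_i\cW_i$ and state $\hat p_i$. (In \cite{ZL}, $\cW,\cP,\cL$ are written $\bar{\mathcal R}^{-1},\bar\cP,\bar\cL$.)

\begin{problem}
Bound the estimation error $\tilde p_i=\hat p_i-p$, the Riccati error $\Gamma_i=\cP-\cP_i$ and the gain error $\cL-\cL_i$ along each sample path.
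\end{problem}

\section{An identity for density filters}\label{sec:identity}
The idea is clearest for matrices. There \eqref{eq:ric} gives $\frac{d}{dt}\cP^{-1}=\cW-\cP^{-1}\cA-\cA^*\cP^{-1}$, so for any free trajectory $\psi$,
\[
\tfrac{d}{dt}\ip{m}{\cP^{-1}\psi}=\ip{\cW(d-m)}{\psi}+\ip{m}{\cW\psi}=\ip{\cW d}{\psi}.
\]
Both $\cA$ and the feedback have cancelled. The following lemma establishes this for mild solutions and unbounded $\cA$. The pair $(\psi,\xi)$ in it is the state and costate of classical least-squares theory.

\begin{lemma}\label{lem}
Let $\cP(0)$ be self-adjoint, positive and boundedly invertible. For each $t\ge0$ and $q\in H$ there are a free trajectory $\psi$ and a function $\xi:[0,t]\to H$, with $\psi=\cP\xi$ and $\xi(t)=q$, such that every solution of \eqref{eq:fil}, for any data $d$, satisfies
\begin{equation}\label{eq:key}
\ip{m(s)}{\xi(s)}=\ip{m(0)}{\xi(0)}+\int_0^s\ip{\cW d}{\psi}\,d\tau
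\end{equation}
for $0\le s\le t$.
\end{lemma}

\begin{proof}
Let $\cG_s=\cP(0)^{-1}+\int_0^sU_\tau^*\cW U_\tau\,d\tau$. Integrating $\frac{d}{ds}\cG_s^{-1}=-\cG_s^{-1}U_s^*\cW U_s\cG_s^{-1}$ shows that $U_s\cG_s^{-1}U_s^*$ solves \eqref{eq:mric}, so it equals $\cP(s)$ (compare \cite[(6)]{RAV}). Then \eqref{eq:mfil} reads $m(s)=U_s\theta(s)$, where $\theta(0)=m(0)$ and $\dot\theta=\cG_s^{-1}U_s^*\cW(d-m)$. Therefore $\frac{d}{ds}(\cG_s\theta)=U_s^*\cW d$.

Put $a=\cG_t^{-1}U_t^*q$, $\psi(s)=U_sa$ and
\[
\xi(s)=U(t,s)^*q-\int_s^tU(\tau,s)^*\cW\psi\,d\tau .
\]
Then $U_s^*\xi(s)=\cG_ta-(\cG_t-\cG_s)a=\cG_sa$. Hence $\cP\xi=\psi$, and $\ip{m}{\xi}=\ip{\cG_s\theta}{a}$ has derivative $\ip{\cW d}{\psi}$.
\end{proof}

Every free trajectory solves \eqref{eq:fil} with $d=m$, for either filter. It can therefore be substituted into \eqref{eq:key}.

\section{Distributed density estimation}\label{sec:main}
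We work on an interval $[0,T)$ with $T\le\infty$. The case $T=\infty$ is the one stated in \cite{ZL}.

\begin{assumption}[\cite{ZL}]\label{as:cov}
There are $c_3,c_4>0$ such that
\[
c_3I\le\cW(t),\ \cW_i(t),\ \cP^{-1}(t),\ \cP_i^{-1}(t)\le c_4I,\quad 0\le t<T.
\]
\end{assumption}

The bound on $\cW$ gives $y\ge1/(\bar kc_4)$. Since $y$ is integrable, $\Omega$ has finite measure $|\Omega|$.

\begin{assumption}\label{as:net}
At each time, $L_P$ and $L_I$ are Laplacians of strongly connected, weight-balanced digraphs. The nonzero weights lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

The second sentence spells out the uniformity in time that \cite{ZL} leaves implicit. It holds automatically for a fixed network and for arbitrary switching among finitely many. Below, $C$ denotes constants that depend only on $c_3,c_4,\bar k,|\Omega|,\alpha,N$ and the weight bounds, and in particular not on $T$ or $\cA$.

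We next name the input. By weight balance $\sum_i\phi_i$ is constant. Only differences of the $\phi_i$ enter \eqref{eq:PI}, so we take this sum to be zero. Stack the states as $\zeta=(\mathbf y,\boldsymbol\phi)$ and the kernels as $\mathbf z$. If the kernels and the network were frozen at time $t$, the equilibrium would be
\[
\zeta^\circ=(\one y,\boldsymbol\phi^\circ),\quad L_I^\top\boldsymbol\phi^\circ=\alpha(\one y-\mathbf z),\quad\boldsymbol\phi^\circ\perp\one,
\]
where $\one=(1,\dots,1)^\top$. The consensus error is $r(t)=\|\zeta(t)-\zeta^\circ(t)\|_\infty$. The input is the motion of the equilibrium,
\[
u(t)=\sup_{0\le s\le t}\frac{\|\zeta^\circ(t)-\zeta^\circ(s)\|_\infty}{1+t-s}.
\]

\begin{theorem}\label{thm:con}
Under Assumption \ref{as:net} there is $\nu>0$ such that
\begin{equation}\label{eq:con}
r(t)\le C\big(e^{-\nu t}r(0)+u(t)\big),
\end{equation}
with $C,\nu$ depending only on $\alpha$, $N$ and the weight bounds. If $c_3I\le\cW,\cW_i\le c_4I$, then $\|y_i-y\|$ and $\|\cW_i-\cW\|$ obey bounds of the same form.
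\end{theorem}

\begin{proof}
Inequality \eqref{eq:con} is proved in the Appendix. Moreover, $\|y_i-y\|\le|\Omega|^{1/2}r$ and $\|\cW_i-\cW\|\le\bar kc_4^2\,r$.
\end{proof}

\begin{remark}\label{rem:input}
For a fixed network, $\zeta^\circ$ is a fixed linear function of $\mathbf z$. Thus $u(t)\le C\sup_{s\le t}\|\dot{\mathbf z}(s)\|_\infty$ for differentiable signals, and all our bounds give ISS with respect to $\dot{\mathbf z}$. Unlike $\dot{\mathbf z}$, the input $u$ is also finite along diffusion paths.

The theorem in \cite{ZL} does not name its input. The lemma quoted in its appendix keeps only the part of $\dot{\mathbf z}$ orthogonal to $\one$, which is too little for \eqref{eq:PI}. Indeed, if all $z_i$ coincide and $r(0)=0$, then $\dot y_i=\alpha(y-y_i)$, so $y_i$ lags behind a moving $y$. Switching must count as an input too: with constant unequal $z_i$, doubling $L_I$ drives a resting network away from consensus.
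\end{remark}

We can now prove the main result, which contains \cite[Theorem 3]{ZL}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:cov} and \ref{as:net}, let $\rho=\min\{\nu,c_3/(4c_4)\}$. For $0\le t<T$:
\begin{itemize}
\item[(i)] The estimation error satisfies
\begin{align*}
\|\tilde p_i(t)\|\le{}&Ce^{-\rho t}\big(\|\tilde p_i(0)\|+r(0)\big)\\
&+C\sup_{s\le t}\big(u(s)+\|w(s)\|\big).
\end{align*}
\item[(ii)] The Riccati error satisfies
\[
\|\Gamma_i(t)\|\le Ce^{-\rho t}\big(\|\Gamma_i(0)\|+r(0)\big)+C\sup_{s\le t}u(s).
\]
\item[(iii)] The bound in (ii) also holds for $\|\cL(t)-\cL_i(t)\|$.
\end{itemize}
In particular, the noise-free estimation error, the Riccati error and the gain error are ISS, and hence LISS.
\end{theorem}

\begin{proof}
Fix $t<T$ and a unit vector $q$. Let $(\psi,\xi)$ and $(\psi_i,\xi_i)$ be the pairs of Lemma \ref{lem} for the centralized and the local filter. Put $\kappa=c_4/c_3$ and $\lambda=1/(2\kappa)$.

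Take $m=d=\psi$ in \eqref{eq:key}. The function $g=\ip{\psi}{\cP^{-1}\psi}$ then satisfies $\dot g=\ip{\cW\psi}{\psi}\ge2\lambda g$, while $g(t)=\ip{\cP(t)q}{q}\le1/c_3$. So $c_3\|\psi(s)\|^2\le g(s)\le e^{-2\lambda(t-s)}/c_3$, which gives
\begin{equation}\label{eq:decay}
\|\psi(s)\|\le c_3^{-1}e^{-\lambda(t-s)},\qquad\|\xi(0)\|\le\kappa e^{-\lambda t}.
\end{equation}
The same holds for $(\psi_i,\xi_i)$.

(i) Since $p$ is free, $m=\tilde p_i$ solves the local filter equation with $d=y_i-p=y_i-y+w$. By \eqref{eq:key},
\begin{equation}\label{eq:id1}
\ip{\tilde p_i(t)}{q}=\ip{\tilde p_i(0)}{\xi_i(0)}+\int_0^t\ip{\cW_i(y_i-p)}{\psi_i}\,ds.
\end{equation}
Applying \eqref{eq:decay} and taking the supremum over $q$ gives
\begin{equation}\label{eq:b1}
\|\tilde p_i(t)\|\le\kappa e^{-\lambda t}\|\tilde p_i(0)\|+\kappa\int_0^te^{-\lambda(t-s)}\|y_i-p\|\,ds.
\end{equation}
The claim follows from Theorem \ref{thm:con}, because
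\begin{equation}\label{eq:conv}
\begin{aligned}
&\int_0^te^{-\lambda(t-s)}\big(e^{-\nu s}r(0)+u(s)\big)ds\\
&\qquad\le\frac2\lambda\Big(e^{-\rho t}r(0)+\sup_{s\le t}u(s)\Big).
\end{aligned}
\end{equation}

(ii) Use \eqref{eq:key} for the local filter with $m=d=\psi$, and for the centralized filter with $m=d=\psi_i$. At time $t$ the left sides are $\ip{\cP(t)q}{q}$ and $\ip{\cP_i(t)q}{q}$. Subtracting,
\begin{equation}\label{eq:id2}
\begin{aligned}
\ip{\Gamma_i(t)q}{q}={}&\ip{\Gamma_i(0)\xi(0)}{\xi_i(0)}\\
&+\int_0^t\ip{(\cW_i-\cW)\psi}{\psi_i}\,ds.
\end{aligned}
\end{equation}
As $\Gamma_i(t)$ is self-adjoint, \eqref{eq:decay} yields
\begin{equation}\label{eq:b2}
\begin{aligned}
\|\Gamma_i(t)\|\le{}&\kappa^2e^{-2\lambda t}\|\Gamma_i(0)\|\\
&+c_3^{-2}\int_0^te^{-2\lambda(t-s)}\|\cW_i-\cW\|\,ds.
\end{aligned}
\end{equation}
Now apply Theorem \ref{thm:con} and \eqref{eq:conv}.

(iii) This follows from (ii), Theorem \ref{thm:con} and
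\begin{equation}\label{eq:gain}
\cL-\cL_i=\Gamma_i\cW+\cP_i(\cW-\cW_i),
\end{equation}
since $\|\cW\|\le c_4$ and $\|\cP_i\|\le1/c_3$.
\end{proof}

\begin{remark}
The relations \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:gain} use nothing about the network. They give ISS, with explicit constants, with respect to the intermediate inputs $\|y_i-y\|$ and $\|\cW_i-\cW\|$ of \cite{ZL}, for any consensus protocol.
\end{remark}

\section{Mass-conserving models}\label{sec:mass}
Theorem \ref{thm:main} holds for every well-posed $\cA$ and on every interval. For the reflecting Fokker--Planck equation, however, Assumption \ref{as:cov} has a limited lifetime. Conservation of mass means $U(t,s)^*1=1$, a fact that \cite{ZHL2} also applies to the Riccati equation. With \eqref{eq:mric} and Assumption \ref{as:cov}, it gives
\begin{align*}
0<\ip{\cP(t)1}{1}&=\ip{\cP(0)1}{1}-\int_0^t\ip{\cW\cP1}{\cP1}\,ds\\
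&\le|\Omega|\big(c_3^{-1}-c_3c_4^{-2}\,t\big).
\end{align*}
Hence $T\le(c_4/c_3)^2$, and for this model the case $T=\infty$ is vacuous. The proof above does not rely on this. Moreover, \eqref{eq:id1} and \eqref{eq:id2} need invertibility only at time $0$, so they remain available under the following assumption.

\begin{assumption}\label{as:mass}
The operators $U(t,s)$ preserve nonnegativity and integrals, and $0<p_-\le p(x,t)\le p_+$ for constants $p_\pm$. The bounds of Assumption \ref{as:cov} hold for $\cW,\cW_i$ at all $t\ge0$, and for $\cP^{-1},\cP_i^{-1}$ at $t=0$.
\end{assumption}

The bound on $p$ is already a hypothesis of the centralized result \cite[Theorem 1]{ZL}.

\begin{theorem}\label{thm:mass}
Under Assumptions \ref{as:net} and \ref{as:mass}, conclusions (i)--(iii) of Theorem \ref{thm:main} hold for all $t\ge0$ with $(1+t)^{-1/2}$ in place of $e^{-\rho t}$. The constant $C$ now depends also on $M=(p_+/p_-)^{1/2}$.
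\end{theorem}

\begin{proof}
Write $U=U(t,s)$. Positivity gives $U1\le Up(s)/p_-\le M^2$. For bounded $f$ we have $U((f-c)^2)\ge0$ for all rational $c$, and so $(Uf)^2\le U1\cdot U(f^2)$. Integrating over $\Omega$ shows that $\|U\|\le M$.

Take $q,\psi,\psi_i$ as before, and let $J^2=\|\psi(0)\|^2+\int_0^t\|\psi\|^2ds$. Since $\|\psi(t)\|\le M\|\psi(s)\|$ for all $s\le t$, identity \eqref{eq:key} with $m=d=\psi$ gives
\[
c_3J^2\le\ip{\psi(t)}{q}\le\|\psi(t)\|\le\frac{MJ}{\sqrt{1+t}}.
\]
Thus $J\le M/(c_3\sqrt{1+t})$ and $\|\cP(t)q\|\le M^2/(c_3(1+t))$. The same holds for the local filter. Apply the Cauchy--Schwarz inequality to \eqref{eq:id1} and \eqref{eq:id2}, using $\|\xi(0)\|\le c_4\|\psi(0)\|$ and its local analogue:
\begin{align*}
\|\tilde p_i(t)\|^2&\le\frac{C}{1+t}\Big(\|\tilde p_i(0)\|^2+\int_0^t\|y_i-p\|^2ds\Big),\\
\|\Gamma_i(t)\|&\le\frac{C}{1+t}\Big(\|\Gamma_i(0)\|+\sup_{s\le t}\|\cW_i-\cW\|\Big).
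\end{align*}
By Theorem \ref{thm:con}, the integral is at most $Cr(0)^2+Ct\sup_{s\le t}(u+\|w\|)^2$, and the supremum in the second line is at most $C(r(0)+\sup_{s\le t}u)$. This proves (i) and (ii). Part (iii) follows from \eqref{eq:gain}, Theorem \ref{thm:con} and $\|\cP_i\|\le M^2/c_3$.
\end{proof}

\begin{remark}
Assumption \ref{as:mass} can hold for all time. Take reflected Brownian agents in a cube with $p\equiv1$, a Gaussian kernel, $y_i(0)=z_i(0)$, $\phi_i(0)=0$ and $\cP(0)=\cP_i(0)=I$. As $h\to\infty$, $h^nz_i\to K(0)$ uniformly in $x$ and $t$. By \eqref{eq:con} the same is true of $h^ny_i$, so the assumption holds for large $h$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have proved the stability theorem of \cite{ZL} from the single identity \eqref{eq:key} and an elementary consensus bound. Substituting a filter's own test trajectory gives decay, substituting the estimation error gives (i), and exchanging the trajectories of two filters gives (ii) and hence (iii). Under Assumption \ref{as:mass}, the same substitutions give ISS at an algebraic rate. In both results, the positive lower bound on the consensus outputs $y_i$ remains a hypothesis, as it is in \cite{ZL}.

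\section*{Appendix: dynamic average consensus}
We prove \eqref{eq:con}. Stability of the PI estimator goes back to Freeman, Yang and Lynch \cite{FYL}, and the small cross term below is the standard device for damped oscillators.

Weight balance gives $\eta^\top L_I\eta=\frac12\sum_{i,j}b_{ij}(\eta_i-\eta_j)^2$, and similarly for $L_P$. There are finitely many digraphs on $N$ nodes, so Assumption \ref{as:net} provides $\mu,\ell>0$ with $\eta^\top L_I\eta\ge\mu|\eta|^2$ on $\one^\perp$ and $\|L_I\|,\|\alpha I+L_P\|\le\ell$. In particular $L_I^\top$ is invertible on $\one^\perp$, and $\boldsymbol\phi^\circ$ is well defined. At each $x\in\Omega$, \eqref{eq:PI} is the following system on $\mathbb{R}^N\times\one^\perp$:
\[
\dot\zeta=F(t)(\zeta-\zeta^\circ),\qquad F=\begin{bmatrix}-\alpha I-L_P&L_I^\top\\-L_I&0\end{bmatrix}.
\]

For a solution $\chi=(\epsilon,\eta)$ of $\dot\chi=F\chi$, let $V=|\chi|^2-\delta\,\epsilon^\top\eta$, where $\delta=\min\{1,\alpha/(\ell+\ell^2/(2\mu))\}$. Then $\frac12|\chi|^2\le V\le\frac32|\chi|^2$, and Young's inequality gives
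\begin{align*}
\dot V&\le-2\alpha|\epsilon|^2+\delta\big(\ell|\epsilon||\eta|+\ell|\epsilon|^2-\mu|\eta|^2\big)\\
&\le-\alpha|\epsilon|^2-\tfrac12\delta\mu|\eta|^2\le-2\nu V,
\end{align*}
where $\nu=\frac13\min\{\alpha,\delta\mu/2\}$. So the transition matrix of $F$ from time $s$ to time $t$ has norm at most $\sqrt3e^{-\nu(t-s)}$.

Now fix $t$ and put $\chi(s)=\zeta(s)-\zeta^\circ(t)$. Then $\dot\chi=F\chi+F(\zeta^\circ(t)-\zeta^\circ(s))$, with $\|F\|\le2\ell$ and $|\chi(0)|\le r(0)+(1+t)u(t)$. Variation of constants gives
\begin{align*}
|\chi(t)|\le{}&\sqrt3e^{-\nu t}\big(r(0)+(1+t)u(t)\big)\\
&+2\sqrt3\,\ell\,u(t)\int_0^\infty(1+\tau)e^{-\nu\tau}d\tau.
\end{align*}
Since $(1+t)e^{-\nu t}$ is bounded, taking the essential supremum over $x$ proves \eqref{eq:con}.

\end{document}
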